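# Computing Modes Beyond the Hamming Distance: ETH-Tight Bounds for Chain and Tree Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Metaxas and Zhao defined the $(\delta,\rho)$-modes of a discrete distribution for any metric $\rho$. They computed these modes on tree models under the Hamming distance and left the Euclidean distance as a computational challenge. This paper determines how far that challenge can be met.

Consider $D$ variables with labels $0,\dots,L-1$ under the $L_p$ distance, for a fixed integer $p\ge1$, and let $R=\log_2(1+L^p\lceil\log_2L\rceil/\delta^p)$. Up to polynomial factors, we compute the leading modes in time $4^{\min(D,\delta^p)R}$ on chains and $4^{DR}$ on trees. Under the Exponential Time Hypothesis (ETH), both exponents are optimal up to a constant factor along every regular family of parameters, even for deciding whether a second mode exists. The lower bound for trees uses unbounded degree and needs $\delta$ and $L$ to exceed a constant. In particular, under ETH the Euclidean modes of a Markov chain cannot be computed in time $L^{o(D)}$, although its Hamming modes take polynomial time.

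For a general metric on the labels with integer costs, we identify a separation parameter $\kappa$. Modes of chains take time $(DL)^{O(\kappa)}$, up to factors polynomial in the input and the largest cost, and ETH rules out time $2^{o(\kappa)}$.

## 1 Introduction

Modes summarize a high dimensional distribution by a few configurations that are both probable and far apart. What counts as far apart depends on the application. When labels are ordered, as with expression levels, depths or positions, it is natural to charge a large change more than a small one. The definition of Chen *et al.* [2] allows for this.

**Definition 1** ($(\delta,\rho)$-modes [2])**.** *A labeling $x$ is a $(\delta,\rho)$-mode if every $y\ne x$ with $\rho(x,y)\le\delta$ is strictly less probable than $x$. We write $\mathcal M^\delta$ for the set of these modes.*

Under the Hamming distance, the leading modes of a chain can be found in polynomial time [1], and [2] gives an algorithm for trees. The authors of [2] remark that the $L_2$ distance could also be used, at a greater computational price. We determine that price. To make the lower bounds robust, we allow an algorithm some slack in the scale.

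**Problem 1** ($M$-modes with slack)**.** *Given a model and scales $1\le\delta\le\delta'$, output the $M$ most probable members of some set $\mathcal S$ with $\mathcal M^{\delta'}\subseteq\mathcal S\subseteq\mathcal M^\delta$, or all of $\mathcal S$ if it has fewer members.*

The exact problem is the case $\delta'=\delta$. Take $D$ variables with labels $0,\dots,L-1$ and the $L_p$ distance, and set

$$\ell=\lceil\log_2L\rceil,\qquad \sigma=\frac{\ell L^p}{\delta'^p},\qquad R=\log_2(1+\sigma),\qquad w=\min(D,\delta^p).\tag{1.1}$$

We solve Problem 1 in time $4^{wR}$ on chains and $4^{DR}$ on trees, up to polynomial factors (Theorem 3.1). Under ETH, neither exponent can be lowered by more than a constant factor, even for $M=2$ (Theorem 3.6). This holds along every regular family of parameters, which roughly means that the exponent grows steadily and faster than $\log(DL)$. For trees, the degree is unrestricted and $\delta^pR/\ell$ must exceed a constant.

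The exponent $wR$ has the form of Shannon's capacity formula [12], because the modes of a chain form a code with minimum distance greater than the scale. For the exact Euclidean problem on a chain with $D\ge\delta^2$, it behaves as follows.

| Scale | Exponent $wR$ |
|---|---|
| $\delta\le L^{1-\varepsilon}$ | $\Theta(\delta^2\log L)$ |
| $\delta=L$ | $\Theta(L^2\log\log L)$ |
| $\delta\ge L\sqrt{\ell}$ | $\Theta(L^2\log L)$ |

Under ETH, it follows that exhaustive search is optimal for Euclidean modes of chains in the worst case, up to a constant in the exponent (Corollary 3.7). We also show that the scale at which a chain becomes unimodal is NP-hard to approximate within nearly the diameter of the space (Corollary 3.8). Finally, Sec. 4 isolates the feature of a label metric that makes chains hard: two pairs of close labels that lie far from each other.

**Related work.** The $M$-modes problem and the polynomial algorithm for chains are due to Chen *et al.* [1]. Our algorithms build on the local-global principle and the verification procedure of [1, 2]. Later work gave search algorithms for trees and loopy graphs [3, 4]. We know of no earlier lower bound for modes of chains or trees under $L_p$ distances.

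Kobayashi, Kurita and Yamaguchi [9] showed that finding a second local optimum is NP-hard for several problems on general graphs. Our reductions share their outline, in which one optimum is trivial and the others encode solutions. Kaznatcheev, Cohen and Jeavons [8] studied the length of improving paths in tree-structured landscapes. Using paths through a chain as a Euclidean code is the idea behind trellis-coded modulation [14], and our codes use Gilbert's greedy construction [5]. The scale at which unimodality sets in is a discrete analogue of Silverman's critical bandwidth [13].

## 2 Background

**Graphical models.** A model consists of a tree $G=(\mathcal V,\mathcal E)$ on $D$ vertices, a set of $L\ge2$ labels, and a potential

$$f(x)=\sum_{i\in\mathcal V}f_i(x_i)+\sum_{(i,j)\in\mathcal E}f_{i,j}(x_i,x_j).$$

The probability of $x$ is proportional to $e^{-f(x)}$, so modes are strict local minima of $f$. The terms are given as integer tables, in binary unless we say otherwise. A *chain* is a model whose tree is the path $1,\dots,D$.

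**Distances.** Fix an integer $p\ge1$. All constants may depend on $p$. A metric $\rho_0$ on the labels gives a *cost* $c=\rho_0^p$ and a distance

$$\rho(x,y)=\Big(\sum_ic(x_i,y_i)\Big)^{1/p}.$$

Costs are integers, and $c_{\max}$ is the largest one. Scales are at most the diameter of the space, and their $p$-th powers are positive integers. The $L_p$ distance has labels $0,\dots,L-1$ and $c(a,b)=|a-b|^p$.

**Verifying a mode.** Given $x$, message passing finds the least potential among labelings of each total cost $1,\dots,\delta^p$ from $x$. A message is indexed by a label and by the cost spent in a subtree, as in [2, Sec. 3.1]. Hence we can test whether $x$ is a mode in time polynomial in the input size and $c_{\max}$. The same holds when only a given set of vertices may change.

We also use the following form of the local-global principle of [1, 2].

**Lemma 2.1.** *A labeling $x$ of a chain is a $\delta$-mode if and only if $f(y)>f(x)$ for every $y$ within distance $\delta$ that differs from $x$ exactly on a nonempty interval.*

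*Proof.* Take any $y\ne x$ within distance $\delta$ and split the set where they differ into maximal intervals. No edge joins two of these intervals. So $f(y)-f(x)$ is the sum of the changes caused by modifying each interval alone, and each such modification stays within distance $\delta$. $\square$

**Hardness assumption.** ETH asserts that, for some $\varepsilon>0$, 3-SAT on $n$ variables has no $O(2^{\varepsilon n})$ algorithm. By the sparsification lemma [6], the same then holds with $n$ counting variables and clauses together.

A *1-in-3 system of size $n$* has at most $n$ Boolean unknowns and at most $n$ equations. Each equation states that two or three unknowns sum to one. The standard reduction from 3-SAT (see [11]) has linear size: literals satisfy $a+\bar a=1$, and a clause $a\vee b\vee c$ becomes

$$\bar a+u+v=1,\qquad v+b+v'=1,\qquad v'+u'+\bar c=1$$

with four new unknowns. Solvability is therefore NP-hard, and under ETH it has no $O(2^{\varepsilon_0n})$ algorithm for some $\varepsilon_0>0$.

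More generally, an *$(n,T,W)$-system* consists of $T$ equations $A_\tau\cdot\xi=\theta_\tau$ in $\xi\in\{0,1\}^n$. Its data are nonnegative integers, and each $\theta_\tau$ and each row sum of $A$ is less than $W$. Equations of a 1-in-3 system can be combined as digits in base 4 without carries, as in Karp's reduction to Subset Sum [7]. So for any $T\ge1$, a 1-in-3 system of size $n$ is equivalent to an $(n,T,4^{\lceil n/T\rceil})$-system.

## 3 Method

Throughout this section $\rho$ is the $L_p$ distance, and the notation is that of (1.1). Since $\ell\le L-1$, we have $R\le(p+1)\ell$.

We first show that a mode is described by $2R$ bits per vertex, which gives the algorithms (Sec. 3.1). We then show that modes can store $\Omega(R)$ bits per vertex (Sec. 3.2). Sec. 3.3 and Sec. 3.4 make the stored bits stable exactly when they solve a given system. Sec. 3.5 derives the lower bounds.

### 3.1 Computing modes via sketches

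**Theorem 3.1** (upper bounds)**.** *A tree model has at most $4^{DR}$ modes at scale $\delta'$. Up to factors polynomial in $M$ and the input size, Problem 1 can be solved in time $4^{DR}$ on trees and $4^{wR}$ on chains.*

*Proof.* Let $h=\lfloor\ell/R\rfloor$ and $t=\lceil\sigma^{1/p}\rceil$. If $\sigma\le1$, then $t=1$ and $R\ge\sigma$. If $\sigma>1$, then $h\le\ell$ and $t^p\ge\sigma$. In both cases,

$$t\le2^R,\qquad h(L/t)^p\le\ell L^p/\sigma=\delta'^p.\tag{3.1}$$

The *bin* of a label $a$ is $\lfloor ta/L\rfloor$. Labels in the same bin differ by less than $L/t$.

Choose at most $D/(h+1)$ *anchor* vertices whose removal leaves components with at most $h$ vertices. To find them, root the tree, make a deepest vertex whose subtree has more than $h$ vertices an anchor, delete that subtree, and repeat. The *sketch* of a labeling records its labels at the anchors and its bins elsewhere. Since $h+1>\ell/R$, there are at most

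$$L^{D/(h+1)}\,t^D\le4^{DR}$$

sketches.

We *decode* a sketch by minimizing $f$ on each component, subject to the recorded bins and the labels of the adjacent anchors. Ties are broken by a fixed rule on each component. By (3.1), relabeling one component within its bins moves a labeling by at most $\delta'$. Hence every $\delta'$-mode is the decoding of its own sketch, which proves the count.

Let $\mathcal S$ be the set of decodings that are $\delta$-modes. Then $\mathcal M^{\delta'}\subseteq\mathcal S\subseteq\mathcal M^\delta$. On a tree, we list $\mathcal S$ by decoding and verifying every sketch.

On a chain, take the multiples of $h+1$ as anchors and cut the chain into blocks after each anchor. Call the part of a sketch on one block a *symbol*. A symbol has at most $t^hL\le4^\ell$ values. The decoding of a block depends only on its own symbol and the previous one.

Every changed vertex costs at least 1. So by Lemma 2.1, being a $\delta$-mode is a conjunction of conditions on intervals of at most $w+2$ vertices. Such an interval meets at most $wR/\ell+4$ blocks. Each condition, and each term of $f$, therefore depends on a window of at most $wR/\ell+5$ consecutive symbols. A window has at most $4^{wR}\cdot4^{5\ell}$ values.

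Form a layered graph whose nodes are the window values that satisfy their conditions. Join values of successive windows when they agree on their overlap, and charge each term of $f$ to one layer. The paths through all layers correspond bijectively to $\mathcal S$, and their lengths are the potentials. Dynamic programming finds the $M$ shortest. $\square$

### 3.2 Storing bits in labelings

Our constructions read a label as a coarse part and a fine part. Fix an integer $B\ge5$ with $L\ge B^4$, and let $Z=\lfloor L/B\rfloor$. The label $Bz+\varphi$, where $0\le z<Z$ and $0\le\varphi<B$, has *level* $z$ and *phase* $\varphi$. The remaining labels are *spare*. They have level $Z-1$ and no phase. Two labels of the same level differ by less than $2B$.

Let $r=\lfloor\frac14\log_2L\rfloor$. Since $L\ge625$, we have $r\ge\ell/8$.

**Lemma 3.2** (codes)**.** *There are a constant $C_1$, a length $m\le C_1\ell/R$, and words $z(u)\in\{0,\dots,Z-1\}^m$ for $0\le u<2^r$, with the following properties.*

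1. *Distinct words differ in every coordinate.*
2. *Two labelings of $m$ vertices without spare labels are more than $\delta'$ apart if their level vectors are distinct words.*
3. *The same holds if their level vectors are $(0,\dots,0)$ and $(Z-1,\dots,Z-1)$.*

*The words can be computed in time polynomial in $L$ and $m$.*

*Proof.* Let $e=\min(r,\lceil R/(2p)\rceil)$, $q=2^e$ and $m_0=\lceil6r/e\rceil$. We have $e\ge R/(8(p+1))$, so $m_0\le7r/e=O(\ell/R)$.

The binary entropy of $1/4$ is below $0.82$. A Hamming ball of radius $m_0/4$ in $\{0,\dots,q-1\}^{m_0}$ therefore has at most

$$2^{0.82m_0}(q-1)^{m_0/4}\le q^{5m_0/6}$$

points, as one checks separately for $q=2$ and $q\ge4$. Greedy selection gives $2^r\le q^{m_0/6}$ strings with pairwise Hamming distance above $m_0/4$. This takes polynomial time, because $q^{m_0}\le2^{7r}\le L^2$.

Let $m$ be the least multiple of $m_0$ with $m\ge4(4q)^p\ell/\sigma$. The inequalities

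$$q^p\le2^p\,2^{R/2},\qquad \sigma=2^R-1\ge2^{R/2}R\ln2$$

show that $m=O(\ell/R)$. Repeat the $u$-th string to obtain a string $s(u)$ of length $m$.

Put $g=\lfloor Z/q\rfloor=\lfloor L/(Bq)\rfloor$. Then $g\ge\lfloor\sqrt L\rfloor\ge2^{r+1}$. Define

$$z_i(u)=g\,s_i(u)+u.$$

This is at most $Z-1$, and its residue modulo $g$ is $u$. Property 1 follows.

For $u\ne v$, we have $s_i(u)\ne s_i(v)$ in more than $m/4$ coordinates. In each of them the levels differ by at least $g/2+1$, so the labels differ by at least $Bg/2\ge L/(4q)$. The total cost exceeds

$$\frac m4\Big(\frac L{4q}\Big)^p\ge\frac{\ell L^p}\sigma=\delta'^p.$$

This proves property 2. Property 3 follows in the same way, since $Z-1\ge2g-1\ge g/2+1$. $\square$

**Corollary 3.3** (number of modes)**.** *If $L\ge625$ and $DR\ge C_1\ell$, the largest number of $\delta'$-modes is $2^{\Theta(DR)}$, both among chains and among trees.*

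*Proof.* Theorem 3.1 gives the upper bound. For the lower bound, take $B=5$ and cut a chain into $\lfloor D/m\rfloor\ge1$ segments of length $m$. Require each segment to equal some $Bz(u)$, and require the leftover vertices to have label 0. By property 1, these are conditions on single vertices and edges. Let $f$ count the violated conditions. By property 2, all $2^{r\lfloor D/m\rfloor}=2^{\Omega(DR)}$ zeros of $f$ are modes. $\square$

### 3.3 Encoding equations in a chain

Say that a model *represents* a system if $\mathcal M^\delta=\mathcal M^{\delta'}$, and this set consists of the unique global minimizer together with one further labeling for each solution.

**Theorem 3.4** (chains)**.** *There is a constant $C$ such that, whenever $wR\ge CT^{4p}(n+\ell)$, every $(n,T,W)$-system is represented by a chain with $D$ vertices and $L$ labels. Its table entries are integers of absolute value $(DLW)^{O(1)}$. It can be built in time polynomial in $D$, $L$ and the size of the system.*

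The idea is that a change of phase is cheap and can reach many vertices at once, so it can test an equation. A failed test starts a slow descent to a distant part of the space. The stored bits can be erased at a profit only after that descent.

*Proof.* Let $B=2T+3\le5T$. Name the phases *rest*, *drain*, *sink*, and *probe* $(\tau,\pm)$ for $1\le\tau\le T$. Since $wR\le\delta^p\sigma/\ln2\le2\ell L^p$, the hypothesis gives $L\ge B^4$ when $C$ is large. So Lemma 3.2 applies.

**Layout.** Split the unknowns into $k=\lceil n/r\rceil$ groups of at most $r$. The *core* of the chain consists of $k$ *cells* followed by one *flag*, each a path of $m$ vertices. A cell stores its group by the word $z(u)$, where the bits of $u$ are the values of the group. For large $C$, the size of the core satisfies

$$(k+1)m\le\frac{8C_1(n+\ell)}R\le\frac w{(2B)^p}.$$

Thus the core fits into the chain, and both of the following moves have length at most $\delta$:

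- set all phases in the core to one chosen value, keeping all levels;
- change one level by one, keeping its phase.

The vertices outside the core are *padding*. They have unary potential $f_i(a)=a$ and no interactions. Every mode labels them 0, and any change from 0 raises the potential, so we may ignore them.

**Potential.** Let $K=DL$. Write $z_i$ for the level of vertex $i$, and put

$$H=\sum_{i\in\text{flag}}(Z-1-z_i),\qquad\text{so that}\quad0\le H<K.$$

A core labeling is *legal* if it has no spare label, all its phases agree, and it meets the requirement in the table. Its potential is given in the last column.

| Phase | Requirement | Potential |
|---|---|---|
| rest | cells store some $\xi$; flag levels are all $0$ | $0$ |
| probe $(\tau,\pm)$ | cells store some $\xi$ | $K\big(1\pm2(A_\tau\cdot\xi-\theta_\tau)\big)+H$ |
| drain | none | $K+H$ |
| sink | flag levels are all $Z-1$ | $-3KW+\sum_{i\in\text{cells}}z_i$ |

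Each entry is a sum of unary terms, because the first level of a cell determines the bits it stores. Every vertex uses the term prescribed by its own phase, or zero if none is defined. On any labeling, these terms sum to at most $F=6DKW$ in absolute value.

By property 1 of Lemma 3.2, legality is a conjunction of vertex and edge conditions. Add a penalty of $2F+1$ for each violated condition. Every illegal labeling then has positive potential, greater than that of every legal one.

Legal sink labelings have potential below $-2KW$, and all other labelings have potential above $-2KW$. So the sink labeling whose cell levels are all 0 is the unique global minimizer.

**Labelings that are not modes.** In each case below, the stated move has length at most $\delta$ and lowers the potential.

1. For an illegal labeling, switch to the drain phase.
2. For a probe or drain labeling with $H>0$, raise a flag level.
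3. For a probe or drain labeling with $H=0$, switch to the sink phase.
4. For a sink labeling with a positive cell level, lower that level.
5. For a rest labeling whose $\xi$ violates equation $\tau$, switch to the probe with $\pm(A_\tau\cdot\xi-\theta_\tau)\le-1$. The new potential is at most $-K+H<0$.

Only the global minimizer and the rest labelings of solutions remain.

**Solutions are modes.** Let $x$ be the rest labeling of a solution $\xi$, and let $y\ne x$ be within distance $\delta'$. If $y$ is illegal or in the drain phase, then $f(y)>0$. By property 3, $y$ is not a legal sink labeling. In the remaining cases, property 2 shows that $y$ also stores $\xi$. It is then a probe labeling, and $f(y)=K+H>0$. Hence $x\in\mathcal M^{\delta'}$. $\square$

### 3.4 Encoding an equation in a tree

On a tree, a single vertex can read all the cells. Only the flag then has to change phase, and the factor $w$ improves to $D$.

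**Theorem 3.5** (trees)**.** *There is a constant $C$ such that, whenever $\delta^pR\ge C\ell$ and $DR\ge C(n+\ell)$, every $(n,1,W)$-system is represented by a tree model with $D$ vertices and $L$ labels. It can be built in time polynomial in $D$, $L$ and the size of the system.*

*Proof.* Take $B=5$. As before, the hypotheses give $L\ge B^4$, $(k+1)m\le D$ and $m(2B)^p\le\delta^p$. Keep the cells, flag and padding of Sec. 3.3. Now join the first vertex of each cell, its *head*, to the first vertex of the flag.

Only flag vertices carry phases. Legality consists only of the earlier conditions on the flag. Switching the phase of the flag is a move of length at most $\delta$.

**Potential.** A cell stores $u$ by the labels $Bz(u)$. By property 1, there are maps $\pi_i$ from labels to labels with $\pi_i(Bz_{i-1}(u))=Bz_i(u)$ for all $u$. Assign to a cell with labels $y_1,\dots,y_m$ the quantity

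$$L^{m-1}\min_u|y_1-Bz_1(u)|+\sum_{i=2}^mL^{m-i}\,|y_i-\pi_i(y_{i-1})|,\tag{3.2}$$

where $u$ ranges over the values of its group. Let $\Gamma$ be the sum of (3.2) over all cells. Then $0\le\Gamma<DL^m$, and $\Gamma=0$ exactly when every cell stores a value.

Suppose the $i$-th term of (3.2) is positive, and move $y_i$ one unit toward its target. That term falls by $L^{m-i}$. The next term, if there is one, rises by at most $(L-1)L^{m-i-1}$. So $\Gamma$ decreases. Call this move a *repair*.

Read $\xi$ from the heads, using zeros for a head whose label begins no word of its cell. Let $U=2KW\cdot DL^m$. A legal labeling has potential $2KW\,\Gamma$ plus a phase term. For the rest, probe and drain phases, this term is the one in the table. For the sink phase it is

$$U\Big(\sum_{\text{heads}}y_1-K\Big)\le-U,$$

which is less than every other phase term. All these terms live on vertices and edges of the tree. As before, penalties make every illegal labeling positive and worse than every legal one. All numbers have polynomially many bits.

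**Labelings that are not modes.** Moves 1–3 of Sec. 3.3, applied to the flag, eliminate the illegal, probe and drain labelings. A rest labeling with $\Gamma>0$ admits a repair. A rest labeling with $\Gamma=0$ that stores a non-solution admits move 5.

In the sink phase, lowering a positive head by one gains $U$ and raises $2KW\,\Gamma$ by less than $U$. Once all heads are 0, repairs with $i\ge2$ leave a single candidate. Its potential is negative, while the remaining rest labelings have potential 0. It is therefore the unique global minimizer.

**Solutions are modes.** Let $x$ be the rest labeling of a solution, and let $y\ne x$ be within distance $\delta'$. Illegal and drain labelings have positive potential, and legal sink labelings are too far away. Rest and probe terms exceed $-2KW$, so $\Gamma\ge1$ gives $f(y)>0$. If $\Gamma=0$, property 2 shows that $y$ stores the same solution. It is then a probe labeling with $f(y)\ge K$. $\square$

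Every comparison in these two proofs holds with a margin of at least 1. Both constructions thus survive any perturbation of $f$ smaller than $1/2$. For example, adding $\frac13\sum_ix_iL^{-i}$ makes all potentials distinct, as assumed in [2].

### 3.5 Complexity

A lower bound in four parameters must say how they grow. Let $E=wR$ for chains and $E=DR$ for trees.

**Definition 2** (regular families)**.** *A sequence $(D_j,L_j,\delta_j,\delta'_j)$ is regular if it is computable in time $2^{o(j)}$, its exponent satisfies $E_j=\Theta(j)$, and $\log(D_jL_j)=o(j)$.*

The last condition is natural, since Theorem 3.1 gives polynomial time when $E=O(\log(DL))$.

**Theorem 3.6** (lower bounds)**.** *Assume ETH and fix a regular family. For trees, assume also that $\delta^pR\ge C\ell$ along the family, with $C$ as in Theorem 3.5. On models with these parameters, no algorithm distinguishes*

$$|\mathcal M^\delta|=1\qquad\text{from}\qquad|\mathcal M^{\delta'}|\ge2$$

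*in time $2^{o(E)}$ times a polynomial in the input size. Hence none solves Problem 1 with $M=2$ in that time. For chains, this holds even when the potentials are written in unary.*

*Proof.* Suppose there is such an algorithm for chains. Turn a 1-in-3 system of size $n$ into an $(n,T,W)$-system with $W=4^{\lceil n/T\rceil}$. The chain of Theorem 3.4 has unary size $(DLW)^{O(1)}$. So the algorithm takes time $2^{o(E)}(DLW)^a$ on it, for a constant $a$ independent of $T$.

Fix $T$ so large that $W^a=O(2^{\varepsilon_0n/2})$. By regularity, some $j=\Theta(n)$ satisfies $E_j\ge CT^{4p}(n+\ell_j)$. Apply Theorem 3.4 with the $j$-th parameters. The algorithm then decides solvability in time $2^{\varepsilon_0n/2+o(n)}$, contradicting ETH.

For trees, use $T=1$ and Theorem 3.5. The binary size of the model is $2^{o(n)}$, and the same contradiction follows. $\square$

For the exact problem, the extra condition on trees holds as soon as $\delta^p\ge4C$ and $L\ge(4C)^2$. Indeed, $\Delta\log_2(1+\ell L^p/\Delta)$ increases with $\Delta$, so

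$$\delta^pR\ge4C\log_2\frac L{4C}\ge2C\log_2L\ge C\ell.$$

**Corollary 3.7** (exhaustive search)**.** *Under ETH, no algorithm decides whether a chain has a second Euclidean mode in time $L^{o(D)}$ times a polynomial in the input size, even when $L=D$ and $\delta=\sqrt D$.*

*Proof.* With $p=2$ and $\delta'=\delta$, we have $E=D\log_2(1+\ell D)=\Theta(D\log L)$. Taking $D_j=\lceil j/\log_2j\rceil$ gives a regular family. $\square$

The slack in Theorem 3.4 also rules out approximation. For a model with a unique global minimizer, let $\delta^*$ be the least positive integer scale at which there is only one mode. It lies between 1 and the diameter $\mathrm{diam}=(L-1)D^{1/p}$, rounded up.

**Corollary 3.8** (critical scale)**.** *For every $\varepsilon\in(0,1)$, it is NP-hard to compute a number between $\delta^*$ and $\mathrm{diam}^{1-\varepsilon}\,\delta^*$, even for chains with polynomially bounded integer potentials.*

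*Proof.* View a 1-in-3 system as an $(n,n,4)$-system. Fix an integer $s$ with $(s-1)/(s+1)\ge1-\varepsilon$, and set

$$\delta=n^6,\qquad D=\delta^p,\qquad L=\delta'=\delta^s.$$

Then $\sigma=\ell$, so $wR\ge n^{6p}$ and Theorem 3.4 applies for large $n$. If the system is solvable, then $\delta^*>L$. Otherwise $\delta^*\le\delta$, and

$$\mathrm{diam}^{1-\varepsilon}\,\delta^*\le\delta^{(s+1)(1-\varepsilon)+1}\le L.\qquad\square$$

## 4 Other Metrics

We now consider the exact problem on chains for any label metric with integer costs. Let $\nu(a)=\min_{b\ne a}c(a,b)$ be the cost of the cheapest change of the label $a$.

**Definition 3** (separation)**.** *The separation of the metric is*

$$\kappa=\max_{a\ne b}\frac{c(a,b)}{\max(\nu(a),\nu(b))}.$$

We always have $\kappa\ge1$. The separation is large exactly when two labels that both have close neighbors are far from each other.

**Theorem 4.1** (small separation)**.** *At any scale, the top $M$ modes of a chain can be computed in time $(DL)^{O(\kappa)}$ times a polynomial in $M$, $c_{\max}$ and the input size.*

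*Proof.* Let $\Delta=\delta^p$. Add dummy vertices $0$ and $D+1$ with fixed labels and zero potentials. The *weight* of a labeling on an interval of $\{1,\dots,D\}$ is $\sum_i\nu(x_i)$. Call the labeling *light* if its weight is at most $\Delta/(2\kappa)$.

**Candidates.** The cost between two light labelings of the same interval is at most

$$\kappa\sum_i\big(\nu(x_i)+\nu(y_i)\big)\le\Delta.$$

So a light piece of a mode is the unique best light labeling of its interval, given the two adjacent labels. Dynamic programming over weights finds it.

Now take a piece of a mode with weight at most $\Delta$. Remove its longest light prefix, which may be empty. Call the next vertex an anchor, remove it too, and repeat. Each anchor together with the preceding prefix weighs more than $\Delta/(2\kappa)$, so there are fewer than $2\kappa$ anchors. The piece is determined by its interval, its two adjacent labels, and the positions and labels of its anchors. We can thus build a list of $(DL)^{O(\kappa)}$ candidates that contains every such piece together with its adjacent labels.

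**Combining candidates.** Given a labeling $x$ and $1\le j\le D+1$, let $[i,j-1]$ be the longest interval ending at $j-1$ with weight at most $\Delta$. It may be empty. The *state* of $x$ at $j$ is $(i;x_{i-1},\dots,x_j)$. Since $i$ never decreases as $j$ grows, the next state is determined by this state and $x_{j+1}$.

Call a state *stable* if every nontrivial change inside $[i,j-1]$ with cost at most $\Delta$ raises the potential. This can be checked from the state alone. If a change of cost at most $\Delta$ alters every vertex of an interval, then that interval has weight at most $\Delta$. So by Lemma 2.1, $x$ is a mode exactly when all its states are stable.

The modes are therefore in bijection with the paths through the layered graph of stable candidate states. We compute the $M$ shortest paths, with lengths given by $f$. $\square$

The Hamming distance has $\kappa=1$, which recovers the polynomial bound of [1]. Every metric on three labels has $\kappa\le2^p$ by the triangle inequality. This covers the three expression levels used in [2]. The geometrically spaced labels $1,2,4,\dots,2^{L-1}$ also have $\kappa\le2^p$ under the cost $|a-b|^p$. Their modes take time polynomial in the input size, $M$ and the largest label.

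Conversely, every metric with large separation is hard, and four of its labels suffice.

**Theorem 4.2** (large separation)**.** *There is a constant $\kappa_0$ with the following property. For every metric with $\kappa\ge\kappa_0$, solvability of an $(n,1,W)$-system with $n\le\kappa/2$ reduces to computing the top two modes of a chain with $O(\kappa)$ vertices. The reduction takes time polynomial in $\kappa$ and the sizes of the system and the cost table.*

*Consequently, take any sequence of metrics with $\kappa_j=\Theta(j)$ whose cost tables are computable in time $2^{o(j)}$. Under ETH, no algorithm computes the top two modes of chains for these metrics in time $2^{o(\kappa)}$ times a polynomial in the input size.*

*Proof.* Let $a,b$ attain $\kappa$, with $\alpha=\nu(a)\le\beta=\nu(b)$. Let $a'$ and $b'$ be nearest labels to $a$ and $b$. Call a change between $\{a,a'\}$ and $\{b,b'\}$ a *jump*. For large $\kappa_0$, the triangle inequality shows that every jump costs between $0.9\kappa\beta$ and $1.1\kappa\beta$. In particular, the four labels are distinct. Set

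$$k=\Big\lceil\frac{1.1\kappa\beta}{\alpha+\beta}\Big\rceil,\qquad\delta^p=k(\alpha+\beta).$$

Then $n\le k=O(\kappa)$. One jump costs more than $\beta$ and at most $\delta^p$, while two jumps cost more than $\delta^p$. Pad the equation $A\cdot\xi=\theta$ with zero coefficients so that it has $k$ unknowns.

**Potential.** The chain has $2k+1$ vertices, and vertices $2j-1$ and $2j$ form cell $j$. A vertex is *primed* if its label is $a'$ or $b'$. A labeling $y$ is *legal* if:

- it uses only the four labels;
- no unprimed vertex is followed by a primed one;
- every cell with no primed vertex reads $ab$ or $ba$;
- the last label is $a$ or $a'$.

Let $F_0$ count the violations of these vertex and edge conditions. With brackets denoting indicators, define

$$\begin{aligned}
F_1&=2k\,[\text{vertex 1 is primed}]-\#\{\text{primed vertices}\},\\
F_2&=\#\{i\le2k:y_i=b'\}-\#\{i\le2k:y_i=a'\},\\
F_3&=(1-2\theta)\,[\text{vertex 1 is primed}]+2\textstyle\sum_jA_j[y_{2j}=b'],\\
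F_4&=\textstyle\sum_jA_j[y_{2j}=b].
\end{aligned}$$

Let $f=\sum_{i=0}^4\Lambda^{4-i}F_i$, where $\Lambda=O(k+W)$ is large enough that $f$ orders labelings lexicographically by $(F_0,\dots,F_4)$.

**Legal modes.** In a legal labeling the primed vertices form a prefix. If this prefix is nonempty and proper, priming the next vertex keeps the labeling legal and lowers $F_1$. If all vertices are primed, changing a $b'$ to $a'$ lowers $F_2$. So the only legal mode with a primed vertex is the all-$a'$ labeling, which is the unique global minimizer.

A legal labeling with no primed vertex encodes $\xi_j=[y_{2j}=b]$ and has value $(0,0,0,0,A\cdot\xi)$. Consider its competitors within distance $\delta$.

- Illegal labelings have $F_0>0$.
- Other legal labelings with no primed vertex need two jumps, so they are out of reach.
- Legal labelings with a primed prefix of length $1,\dots,2k-1$ have $F_1>0$.
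- A primed prefix of length at least $2k$ costs at least $k(\alpha+\beta)=\delta^p$. Equality holds only when the first $2k$ labels are primed without jumps and the last is unchanged. That labeling has value $(0,0,0,2(A\cdot\xi-\theta)+1,0)$.

So the labeling that encodes $\xi$ is a mode exactly when $A\cdot\xi\ge\theta$. These modes are ordered by $A\cdot\xi$, and they precede all illegal modes. Hence the equation is solvable exactly when a second mode exists and encodes a solution.

The ETH bound follows by taking $T=1$ in Sec. 2 and choosing $j=\Theta(n)$ with $\kappa_j\ge2n$. $\square$

Evenly spaced labels have $\kappa=(L-1)^p$. Taking $D=\delta^p=\delta'^p=\ell L^p$ in Theorem 3.6 gives $E=\Theta(\kappa\log(DL))$. Under ETH, the bound in Theorem 4.1 therefore cannot be improved to $(DL)^{o(\kappa)}$ in general.

## 5 Conclusion

Whether chain or tree structure makes modes easy to compute depends on the metric. For $L_p$ distances on evenly spaced labels, the coding rate $R$ governs the number of modes and, under ETH, the optimal running time in the regimes of Theorem 3.6. For Euclidean distance, chains can be as hard as exhaustive search, up to a constant in the exponent.

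For other label metrics with small integer costs, the separation $\kappa$ determines the exponent on chains to within a factor of $\log(DL)$, again under ETH. Closing this factor for each individual metric remains open. So does the exact exponent for $L_p$ modes on trees of bounded degree.
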